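\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}\newcommand{\vd}{\bm\delta}
\newcommand{\mR}{\mathbf R}\newcommand{\mV}{\mathbf V}\newcommand{\mI}{\mathbf I}
\newcommand{\mP}{\bm\Pi}\newcommand{\ct}{^{\mathsf H}}
\newcommand{\SINR}{\mathrm{SINR}}\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The Corrected Steering Vector of Covariance-Reconstruction Beamforming:
Large-Array Limit and a Cubic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance-reconstruction beamformer of Gu and Leshem corrects the nominal
steering vector by a convex program, and the result is customarily read as an
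estimate of the true steering vector. By a recent duality theorem, it is also the
least favorable point of an uncertainty ellipsoid. We determine where this point
lies for a uniform linear array with $N\to\infty$ sensors. Without diagonal
loading, it becomes orthogonal to the true steering vector, even when there is no
mismatch. Its squared correlation with the nominal vector is asymptotic to
$\pi^2\gamma/N$, where $\gamma$ is explicit and depends only on the look direction
and its sector. Its energy collects at the two ends of the array, and the gain in
the look direction tends to two. With a vanishing loading $\sigma$, the length of
the correction asymptotically solves an explicit cubic equation, with transitions
at $\sigma\asymp N^{-3}$ and $\sigma\asymp N^{-3/2}$. No loading makes the
corrected vector asymptotically more accurate than the nominal one. For every
loading, the output signal-to-interference-plus-noise ratio (SINR) is
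asymptotically that of the delay-and-sum beamformer. The proofs rest on a
resolvent expansion, with additive error $o(1)$, for Toeplitz matrices whose
symbol vanishes on an arc.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} adaptive beamformer needs the steering vector of the desired
signal, and it is never given the right one. The worst-case approach responds by
protecting a whole set of candidates \cite{VGL,LSW,LB}. The candidate that
determines the weights is the least favorable member of that set.

A second approach tries to find the right vector. Hassanien, Vorobyov and Wong
\cite{HVW} added to the nominal steering vector an orthogonal correction that
maximizes the output power. Gu and Leshem \cite{GL} combined this idea with
interference covariance matrix reconstruction (ICMR), which removes the desired
signal from the covariance. Their method avoids signal cancellation, needs no
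uncertainty radius, and has become a standard benchmark.

Zhao, Zhou, Pu and Palomar \cite{ZZPP} recently proved that the ICMR beamformer is
exactly a worst-case beamformer, for an ellipsoid determined by the data. The
corrected steering vector thus has two descriptions: it is an estimate of the true
vector, and it is the choice of an adversary. The equivalence does not say whether
the adversary ends up anywhere near the truth. Nor does it say how the answer
depends on the diagonal loading that may be added to the reconstructed matrix.

We settle both questions for large arrays. There are three contributions.
\begin{itemize}
\item First, we observe that the correction acts on the weights as diagonal loading
of the \emph{squared} covariance matrix. This reduces the problem to the behavior
of the reconstructed matrix at polynomially small eigenvalues.
\item Second, we find that behavior. The energy of the nominal steering vector is
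asymptotically uniform in the logarithm of the eigenvalue, with a density that does
not depend on the data.
\item Third, we obtain the length and location of the correction, the
look-direction gain and the output SINR. Under light loading the corrected vector
becomes orthogonal to the true one. Under heavier loading it becomes parallel to
the nominal one. In neither case does it recover any of the mismatch.
\end{itemize}

Section~\ref{sec:model} gives the model and reviews earlier analyses.
Section~\ref{sec:square} relates the correction to diagonal loading.
Section~\ref{sec:limit} derives the limit, Section~\ref{sec:insight} interprets it
with examples, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and
$\rho(\vu,\vx)=|\vu\ct\vx|/(\|\vu\|\|\vx\|)$. On the unit circle we write
$z=e^{j\omega}$ and $dm=d\omega/2\pi$. Limits are taken as $N\to\infty$, and the
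index $N$ is usually suppressed. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$
if $A/B$ stays between positive constants. The letter $C$ denotes constants
independent of $N$.

\section{Signal Model and Existing Approaches}\label{sec:model}

A half-wavelength uniform linear array has steering vectors
$\va(\theta)=[e^{-j\pi n\sin\theta}]_{n=0}^{N-1}$. The nominal vector is
$\va=\va(\theta_0)$, where $\theta_0$ is a fixed interior point of a fixed sector
$\Theta=[\theta_-,\theta_+]\subset(-\pi/2,\pi/2)$. The complement of the sector is
$\bar\Theta$. The sample covariance $\hat\mR$ is formed from $T$ independent
zero-mean circular Gaussian snapshots with covariance
\[
\mR_x=\mI+\sum_{k=0}^Kp_k\vb_k\vb_k\ct,
\]
and $N/T\to\alpha\in(0,1)$. Here $\vb_0$ is the true steering vector and
$\vb_1,\dots,\vb_K$ belong to the interferers, so
\[
\SINR(\vw)=\frac{p_0|\vw\ct\vb_0|^2}{\|\vw\|^2+\sum_{k\ge1}p_k|\vw\ct\vb_k|^2}.
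\]
The number $K$ and the powers $p_k>0$ are fixed. The $\vb_k$ need not be plane
waves. We assume only that $\|\vb_k\|_\infty\le C$, that $\|\vb_k\|^2\asymp N$, and
that no source is at endfire, in the sense that for some $\theta_e<\pi/2$
\begin{equation}\label{eq:endfire}
\sup_{|\theta|\ge\theta_e}|\va(\theta)\ct\vb_k|=o(N^{3/4}).
\end{equation}
Plane waves bounded away from endfire satisfy \eqref{eq:endfire}. They still do,
almost surely, under bounded i.i.d.\ gain and phase errors, whose contribution to
the supremum is $O(\sqrt{N\log N})$.

\subsection{The Reconstruction-Based Formulation}

The reconstructed matrix and its loaded version are
\begin{equation}\label{eq:R}
\mR_0=N\int_{\bar\Theta}
\frac{\va(\theta)\va(\theta)\ct}{\va(\theta)\ct\hat\mR^{-1}\va(\theta)}\,d\theta,
\qquad \mR=\mR_0+\sigma\mI,\qquad\sigma\ge0.
\end{equation}
Both are positive definite. The method is invariant under scaling of $\mR$, and the
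factor $N$ puts the reconstructed noise spectrum at order one. Our $\sigma$ is
therefore $N$ times the loading added to the integral itself. The original method
\cite{GL} has $\sigma=0$.

The corrected steering vector $\vx=\va+\vd$ solves
\begin{equation}\label{eq:icmr}
\begin{aligned}
&\underset{\vx\in\mathbb C^N}{\mathsf{minimize}}&&\vx\ct\mR^{-1}\vx\\
&\mathsf{subject\ to}&&\va\ct\vx=N,\qquad\vx\ct\mR\vx\le\va\ct\mR\va,
\end{aligned}
\end{equation}
and the weights are $\vw=\mR^{-1}\vx/(\vx\ct\mR^{-1}\vx)$. By
\cite[Theorem 1]{ZZPP}, $\vw$ is the worst-case beamformer whose uncertainty set is
the feasible set of \eqref{eq:icmr}. Since $\vd\perp\va$,
\begin{equation}\label{eq:rho}
\rho(\va,\vx)^2=\frac{N}{N+\|\vd\|^2}.
\end{equation}

\subsection{Existing Analyses and Their Scope}

Simulations have shown that ICMR is sensitive to calibration errors and to large
pointing errors; see \cite{SJ}, the review in \cite{MNLK}, and
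\cite[Section VI]{ZZPP}. Mohammadzadeh et al.\ \cite{MNLK} analyze reconstruction
approximately, for one interferer. Ruan and de Lamare \cite{RL} bound the mean
squared error of sector-based estimators that use subspace projection. We know of
no consistency theorem or limit law for the solution of \eqref{eq:icmr}.

The matrix $\mR_0$ is a weighted prolate matrix. The eigenvalue counts of prolate
matrices are well studied \cite{Slepian,LW,GHM}, but we need the spectral measure
at one particular vector. Its Stieltjes transform is a Christoffel--Darboux kernel.
For smooth positive weights, the asymptotics of such kernels go back to Szeg\H{o}
\cite{Szego}. Orthogonal polynomials for fixed weights with jumps are treated in
\cite{DIK}. Charlier and Claeys \cite{CC} obtain the leading term of the kernel for
a two-valued weight, including exponentially large jumps. Here the leading term is
just $N$, and the answer depends on changes of order one. We need those for a jump
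that grows with $N$ and a random weight that converges only in $L^1$.

\section{Connection Between the Correction and Diagonal Loading}\label{sec:square}

This section holds for any $\mR\succ\mathbf0$ and any $\va$ with $\|\va\|^2=N$. For
$t>0$ put
\[
\vx_t=\frac{N\,\mR(\mR^2+t^2\mI)^{-1}\va}{\va\ct\mR(\mR^2+t^2\mI)^{-1}\va}.
\]

\begin{thm}\label{thm:square}
If $\va$ is not an eigenvector of $\mR$, exactly one $t>0$ satisfies
$\vx_t\ct\mR\vx_t=\va\ct\mR\va$. For this $t$, the solution of \eqref{eq:icmr} is
$\vx_t$, and $\vw$ is a positive multiple of $(\mR^2+t^2\mI)^{-1}\va$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:square}.\end{IEEEproof}

The proof is the usual Lagrange argument \cite{LSW,LB}, and the filter in $\vx_t$
has been applied to weights under the name of variable loading \cite{GW}. What
matters here is the contrast between two filters. The weights keep the components
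of $\va$ at all eigenvalues below $t$. The corrected vector favors eigenvalues
\emph{near} $t$, where $\va$ may have very little energy.

\section{The Large-Array Solution}\label{sec:limit}

We measure that energy in three stages.

\subsection{Toeplitz Reduction}

A diagonal unitary change of basis makes $\va$ the all-ones vector. Put
$\omega=\pi(\sin\theta-\sin\theta_0)$. The look direction becomes $z=1$, and
$\bar\Theta$ becomes the arc
\[
E=\{e^{j\omega}:d_+\le\omega\le2\pi-d_-\},\qquad
d_\pm=\pi|\sin\theta_\pm-\sin\theta_0|.
\]
Associate with $\vu\in\mathbb C^N$ the polynomial $U(z)=\sum_nu_nz^n$. Since
$d\theta=2\,dm/\cos\theta$,
\[
\vu\ct\mR_0\vu=\int|U|^2f_N\,dm,\qquad
f_N=\frac{2N\,1_E}{\va(\theta)\ct\hat\mR^{-1}\va(\theta)\cos\theta}.
\]

\begin{lem}\label{lem:symbol}
Let $f=2(1-\alpha)1_E/\cos\theta$. There is $c_0>0$ such that
\begin{equation}\label{eq:A}
f_N\ge c_0\ \text{ on }E,\qquad\|f_N-f\|_{L^1}\to0,
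\end{equation}
the first with probability tending to one and the second in probability.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:symbol}.\end{IEEEproof}

Every subsequence has a further subsequence along which \eqref{eq:A} holds almost
surely for large $N$. We may therefore treat $f_N$ as a deterministic sequence
satisfying \eqref{eq:A}, and the resulting limits hold in probability in the
snapshot model. Nothing else about $f_N$ or $f$ will be used. Define
\begin{equation}\label{eq:const}
\gamma=\int_E\frac{dm}{|1-z|^2}=\frac{\cot(d_-/2)+\cot(d_+/2)}{4\pi},\qquad
\kappa=2\int_E\frac{f\,dm}{|1-z|^2}.
\end{equation}
By the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:kappa}
\va\ct\mR_0\va=\int_E\frac{2-2\cos N\omega}{|1-z|^2}f_N\,dm\to\kappa.
\end{equation}

\subsection{Resolvent Expansion}

Fix any integers $L=L_N$ with $L/\log N\to\infty$. Let $\mP$ be the projector that
sets the first $L$ and the last $L$ entries of a vector to zero. For $s>0$ define
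\[
D(s)=\va\ct\mR_0(\mR_0+s\mI)^{-1}\va,\qquad
D_\infty(s)=2\int_E\frac{\log(1+f/s)}{|1-z|^2}\,dm.
\]
Call a sequence $s=s_N>0$ \emph{moderate} if it converges to some
$s_0\in[0,\infty)$ and $\log(1/s)=O(\log N)$.

\begin{lem}\label{lem:res}
If $s$ is moderate, then
\[
D(s)=D_\infty(s)+o(1),\qquad\|\mP\mR_0(\mR_0+s\mI)^{-1}\va\|\to0.
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:res}.\end{IEEEproof}

As $s\to0$, the function $f$ enters $D_\infty(s)$ only through an additive
constant. It cancels from differences, which is why the next result does not depend
on the data.

\subsection{Spectral Inversion}

Call a sequence of continuous functions $h_N$ on $(0,\infty)$ \emph{admissible with
limit $h$} if $|h_N(v)|\le C\min(v,1/v)$ and $h_N\to h$ locally uniformly.

\begin{lem}\label{lem:spec}
Let $s$ be moderate, let $\mV=\mR_0/s$, and let $h_N$ be admissible with limit $h$.
Then $\|h_N(\mV)\va\|=O(1)$ and $\|\mP h_N(\mV)\va\|\to0$. If $s\to0$, then also
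\begin{equation}\label{eq:loguniform}
\va\ct h_N(\mV)\va\to2\gamma\int_0^\infty h(v)\,\frac{dv}{v}.
\end{equation}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:spec}.\end{IEEEproof}

The total energy of $\va$ is $N$. In this range of eigenvalues, each unit of
log-eigenvalue carries only $2\gamma$ of it, and the corresponding component of
$\va$ sits at the ends of the array.

\subsection{Closed-Form Result}

Combining the three stages with Theorem~\ref{thm:square} gives the main result. The
loading may depend on $N$ and on the data.

\begin{thm}\label{thm:main}
Let $\vx=\va+\vd$ solve \eqref{eq:icmr} and put $y=\|\vd\|$. If $\sigma\to0$, then
the following hold.
\begin{enumerate}
\item[(i)] The length of the correction obeys the cubic law
\begin{equation}\label{eq:cubic}
\frac{\pi\sigma}{2\kappa\sqrt\gamma}\,y^3+\frac{\pi\sqrt\gamma}{N}\,y\to1,
\end{equation}
and the parameter of Theorem~\ref{thm:square} satisfies $ty^2\to2\kappa/\pi$.
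\item[(ii)] The correction concentrates at the ends of the array,
$\|\mP\vd\|=o(y)$, and the look-direction gain is
\[
\vw\ct\va=\Bigl(1-\frac{\pi\sqrt\gamma\,y}{2N}\Bigr)^{-1}+o(1).
\]
\end{enumerate}
If $\sigma$ is bounded away from zero, then $y=O(1)$. For every sequence
$\sigma\ge0$, the following hold.
\begin{enumerate}
\item[(iii)] The correlation with the true steering vector factors as
\[
\rho(\vb_0,\vx)=\rho(\vb_0,\va)\,\rho(\va,\vx)+o(1).
\]
\item[(iv)] The weights are a positive multiple of a vector $\vu$ with
$\|\vu-\va\|^2=O(\log N)$ and $\|\vu-\va\|_1=o(\sqrt N)$. Consequently
\[
\sqrt{\SINR(\vw)}=(1+o(1))\sqrt{\SINR(\va)}+o(1).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{rem}
The sector and the source powers are fixed, and the integral in \eqref{eq:R} is
exact. We give no convergence rates and report no simulations. The theorem does not
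deny the benefit of adaptive nulling at a fixed $N$ with very strong interference.
It also does not cover variants of \eqref{eq:icmr} that add a norm constraint or
use $\hat\mR$ in the objective.
\end{rem}

\section{Insight into the Limit: Three Regimes of the Loading Level}
\label{sec:insight}

Equations \eqref{eq:rho} and \eqref{eq:cubic} divide the loading into three
regimes.
\begin{itemize}
\item If $\sigma\ll N^{-3}$, which includes the original method, then
\[
y\sim\frac{N}{\pi\sqrt\gamma},\qquad
N\rho(\va,\vx)^2\to\frac\pi4\Bigl(\cot\frac{d_-}2+\cot\frac{d_+}2\Bigr),\qquad
\vw\ct\va\to2.
\]
None of these limits involves the sources or the snapshot ratio.
\item If $N^{-3}\ll\sigma\ll N^{-3/2}$, then
$y\sim(2\kappa\sqrt\gamma/(\pi\sigma))^{1/3}$. The gain tends to one, but
$\rho(\va,\vx)$ still tends to zero.
\item If $\sigma\gg N^{-3/2}$, then $y=o(\sqrt N)$ and $\rho(\va,\vx)\to1$.
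\end{itemize}
At the second transition, $\sigma N^{3/2}\to\lambda\in(0,\infty)$, we have
$\rho(\va,\vx)^2\to[1+(2\kappa\sqrt\gamma/(\pi\lambda))^{2/3}]^{-1}$.

\subsection{Estimation Study}

By Theorem~\ref{thm:main}(iii), $\vx$ is asymptotically orthogonal to $\vb_0$ in
the first two regimes. In the third it is exactly as accurate as $\va$, in the
limit. Even a loading chosen with knowledge of $\vb_0$ cannot do better.

\begin{example}
The simulations of \cite{ZZPP} use $\theta_0=15^\circ$ and
$\Theta=[9^\circ,21^\circ]$, for which $\gamma\approx0.995$. Suppose that there is
no loading and no mismatch, so $\vb_0=\va$. Then
$N\rho(\vb_0,\vx)^2\to\pi^2\gamma\approx9.82$. A uniformly random direction has mean
squared correlation $1/N$ with $\vb_0$. Started from the exact answer, the
correction thus returns a vector that beats a random guess only by a constant
factor.
\end{example}

\subsection{Robustness Discussion}

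Part (iv) explains why SINR curves do not reveal this failure. The weights approach
those of the delay-and-sum beamformer. That beamformer never cancels the signal,
and it is asymptotically optimal for a calibrated, correctly pointed array with
interferers in other fixed directions. Under mismatch, ICMR inherits its losses.

\begin{example}
Let the interferers be plane waves from fixed directions in $\bar\Theta$. Let the
signal be a plane wave with $\pi(\sin\theta-\sin\theta_0)=\xi/N$, so that it lies
well inside the sector. The optimal SINR is asymptotic to $p_0N$, whereas for every
loading
\[
\frac{\SINR(\vw)}{p_0N}\to\frac{\sin^2(\xi/2)}{(\xi/2)^2}.
\]
At $\xi=2\pi$ we have $\va\ct\vb_0=0$, and $\SINR(\vw)$ itself tends to zero.
\end{example}

\section{Conclusion}\label{sec:concl}

We have located the least favorable point of the ICMR uncertainty ellipsoid for
large arrays. When the loading vanishes, its distance from the nominal vector
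follows the cubic law \eqref{eq:cubic}, and its displacement is confined to the
ends of the array. For no loading does it move toward the true steering vector. The
effect of the correction is to load the squared covariance matrix, and the
resulting beamformer is asymptotically delay-and-sum. Recovering a mismatch on a
large array therefore requires an estimator other than \eqref{eq:icmr}.

\appendices

\section{Proof of Theorem~\ref{thm:square}}\label{app:square}
\begin{IEEEproof}
Put $m_k=\va\ct\mR^k\va$. Since $\va$ is not an eigenvector, Jensen's inequality is
strict and gives $m_1m_{-1}>N^2$ and $N^2m_3>m_1^3$. By the first inequality,
$N\mR^{-1}\va/m_{-1}$ is a Slater point. The unique optimum is therefore
characterized by feasibility, complementary slackness, and
$(\mR^{-1}+\mu\mR)\vx\in\mathbb C\va$ for some $\mu\ge0$. If $\mu=0$, then
$\vx=N\mR\va/m_1$, which is infeasible by the second inequality. Hence
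$\mu=t^{-2}>0$, the quadratic constraint is active, and $\vx=\vx_t$.

Conversely, any $t$ that makes the constraint active yields the optimum. If
$\vx_t=\vx_{t'}$, then $(\lambda^2+t^2)/(\lambda^2+t'^2)$ takes the same value at
two distinct eigenvalues $\lambda$, so $t=t'$. Multiplying $\vx_t$ by $\mR^{-1}$
gives the weights.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:symbol}}\label{app:symbol}
\begin{IEEEproof}
\emph{Step 1: the exact covariance.} Let
$\beta(\theta)=N/(\va(\theta)\ct\mR_x^{-1}\va(\theta))$. Let $\mathbf P$ be the
orthogonal projector onto the span of the $\vb_k$, and put
$q(\theta)=\|\mathbf P\va(\theta)\|^2/N\le1$. From
$\mI-\mathbf P\preceq\mR_x^{-1}\preceq\mI$ and the Cauchy--Schwarz inequality,
\[
1\le\beta\le\min\Bigl\{\frac1{1-q},\ \frac{\va(\theta)\ct\mR_x\va(\theta)}N\Bigr\}.
\]
Thus $\beta=O(N)$ everywhere, and $\beta=o(\sqrt N)$ for $|\theta|\ge\theta_e$ by
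\eqref{eq:endfire}. Moreover
$\int q\cos\theta\,d\theta=2\operatorname{tr}\mathbf P/N=O(1/N)$. Treating the
angles within $N^{-1/2}$ of endfire separately gives $\int q\,d\theta=O(N^{-1/2})$.

We claim that $\int(\beta-1)\,d\theta\to0$. Where $q\le1/2$, we have
$\beta-1\le2q$. The set $\{q>1/2,\ |\theta|\ge\theta_e\}$ has measure
$O(N^{-1/2})$ and contributes $o(1)$. The set $\{q>1/2,\ |\theta|<\theta_e\}$ has
measure $O(1/N)$, so its part with $\beta\le\sqrt N$ also contributes $o(1)$. It
remains to show that $\{\beta>\sqrt N,\ |\theta|<\theta_e\}$ has measure $o(1/N)$.

Suppose not. Along a subsequence, this set contains $K+2$ directions whose
frequencies $\omega_i$ are separated by at least $c/N$, with $c>0$ fixed. Their
normalized steering vectors lie within $N^{-1/4}$ of a space of dimension at most
$K+1$, so their Gram determinant tends to zero. Pass to a subsequence on which each
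$N(\omega_i-\omega_k)$ has a limit $\xi_{ik}\in[-\infty,\infty]$. The differences
$\omega_i-\omega_k$ stay away from $\pm2\pi$. The Gram entries therefore tend to
$\int_0^1e^{j\xi_{ik}x}dx$ if $\xi_{ik}$ is finite, and to zero otherwise. The
limit is block diagonal, and each block is the Gram matrix of distinct exponentials
in $L^2[0,1]$. It is positive definite, a contradiction.

\emph{Step 2: sampling.} Write $\hat\mR=\mR_x^{1/2}\mathbf W\mR_x^{1/2}$, where
$\mathbf W$ is a white sample covariance, and define $\hat\beta$ with $\hat\mR$ in
place of $\mR_x$. For each $\theta$, the variable $T\hat\beta/\beta$ has the gamma
law with shape $T-N+1$ and unit scale \cite{CG}. Hence
$\mathbb E|\hat\beta/\beta-(1-\alpha)|$ is independent of $\theta$ and tends to
zero. With Step 1,
\[
\mathbb E\|f_N-f\|_{L^1}
=\mathbb E\int_{\bar\Theta}|\hat\beta-(1-\alpha)|\,d\theta\to0.
\]
Finally, $\hat\beta\ge\lambda_{\min}(\mathbf W)$, which tends to
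$(1-\sqrt\alpha)^2>0$ by the Bai--Yin theorem \cite[Chapter 5]{BS}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}
\begin{IEEEproof}
We use Szeg\H{o}'s outer-function construction \cite{Szego}. For a real integrable
$\ell$ that vanishes near $z=1$, let
\[
G_\ell(z)=\int\Bigl(\frac{\zeta+z}{\zeta-z}-\frac{\zeta+1}{\zeta-1}\Bigr)
\ell(\zeta)\,dm(\zeta).
\]
This function is analytic off the support of $\ell$, and $G_\ell(1)=0$. At a fixed
distance from the support, each of its derivatives is $O(\|\ell\|_{L^1})$. Its
boundary value from inside the disk is $\ell+j\psi$, where $\psi(\omega)$ is the
conjugate function of $\ell$ up to a constant, and
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad\psi'(0)=-2\int\frac{\ell\,dm}{|1-z|^2}.
\end{equation}
With $\Delta q(\omega)=q(\omega+\pi/N)-q(\omega)$, we also have the elementary
bound
\begin{equation}\label{eq:shift}
\Bigl|\int qz^N\,dm\Bigr|\le\tfrac12\|\Delta q\|_{L^1}.
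\end{equation}
Put $\Lambda=\log(1/s)$. It is bounded below and is $O(\log N)$.

\emph{Step 1: lower bound on $D(s)$.} Take $\ell=\log(1+f_N/s)$ and
$S=e^{G_\ell/2}$. Then $S$ is in the Hardy space $H^2$, $|S|^2=1+f_N/s$, $S(1)=1$,
and
\begin{equation}\label{eq:christoffel}
N-D(s)=\va\ct(\mI+\mR_0/s)^{-1}\va
=\max_{\deg U<N}\frac{|U(1)|^2}{\|US\|_{L^2}^2}.
\end{equation}
Let $k=(1-z^NS/\bar S)/(1-z)$ and $S_1=(S-1)/(z-1)\in H^2$. On the circle,
\[
S\bar k=\sum_{n=0}^{N-1}z^{-n}+zS_1+z^{-N}\bar S_1.
\]
The last two terms integrate to zero against any $U$ of degree less than $N$.
Hence $\int US\bar k\,dm=U(1)$, and \eqref{eq:christoffel} gives
$N-D(s)\le\|k\|_{L^2}^2$.

To evaluate this norm, use $S/\bar S=e^{j\psi}$ and the identities
\[
\int\frac{|1-z^N|^2}{|1-z|^2}\,dm=N,\qquad
\int\frac{2\sin\omega\sin N\omega}{|1-z|^2}\,dm=1.
\]
They give
\[
\|k\|_{L^2}^2=N+\psi'(0)+2\re\int qz^N\,dm,\qquad
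q=\frac{1-e^{j\psi}+j\psi'(0)\sin\omega}{|1-z|^2}.
\]
The numerator of $q$ vanishes to second order at $\omega=0$. On a fixed
neighborhood of that point, each derivative of $\psi$ is $O(\log N)$, so
$q'=O(\log^3N)$ there. Elsewhere $|\Delta q|\le C|\Delta\psi|+O(N^{-1}\log N)$.

By Parseval's identity, $\|\Delta\psi\|_{L^2}=\|\Delta\ell\|_{L^2}$. Write
$\ell=\Lambda1_E+\log\tilde f_N$, where $\tilde f_N$ equals $f_N+s$ on $E$ and $1$
elsewhere. The functions $\tilde f_N$ are bounded away from zero and converge in
$L^1$. Since $\log(1+x)\le\sqrt x$ for $x\ge0$,
\[
\|\Delta\ell\|_{L^2}\le C|\Lambda|N^{-1/2}+C\|\Delta\tilde f_N\|_{L^1}^{1/2}\to0.
\]
So $\|\Delta q\|_{L^1}\to0$, and \eqref{eq:shift} gives $D(s)\ge-\psi'(0)-o(1)$.
Finally $|\ell-\log(1+f/s)|\le|f_N-f|/c_0$, so \eqref{eq:psi} gives
$D(s)\ge D_\infty(s)-o(1)$.

\emph{Step 2: upper bound on $D(s)$.} Let
$J(\vu)=\|\va-\vu\|^2+\vu\ct\mR_0\vu/s$ and $\vu_s=(\mI+\mR_0/s)^{-1}\va$.
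Completing the square gives
\begin{equation}\label{eq:convex}
J(\vu)\ge D(s)+\|\vu-\vu_s\|^2.
\end{equation}
We construct a nearly optimal $\vu$. Fix a smooth real function $\varphi$ supported
in $E$. Let $0\le\chi\le1$ be a smooth cutoff that equals one on $E$, vanishes at
distances above $(\log N)^{-2}$ from $E$, and has $i$th derivative
$O(\log^{2i}N)$. Now take
\[
\ell=\Lambda\chi+\varphi,\qquad Q=e^{-G_\ell/2},\qquad
H=\frac{1-Q}{1-z}=\sum_{n\ge0}H_nz^n.
\]
Then $Q(1)=1$ and $|Q|^2=e^{-\ell}\le C$ on the circle. Each derivative of $\ell$
is bounded by a power of $\log N$. The same then holds for its conjugate function,
for $Q$, for $\bar Q/Q$ and for $H$. The truncation
$H^\circ=\sum_{n<\lfloor N/2\rfloor}H_nz^n$ therefore satisfies
$\|H-H^\circ\|_{L^\infty}=O(N^{-i})$ for every $i$.

Let $\vu$ be the coefficient vector of
\[
U=\sum_{n=0}^{N-1}z^n-H^\circ-z^{N-1}\overline{H^\circ}
=\frac{Q-z^N\bar Q}{1-z}+O(N^{-i}).
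\]
The two subtracted polynomials have disjoint sets of coefficients, so
$\|\va-\vu\|^2\le2\|H\|_{L^2}^2$. Moreover
\begin{equation}\label{eq:RS}
\|H\|_{L^2}^2=\int\frac{e^{-\ell}-1+\ell}{|1-z|^2}\,dm.
\end{equation}
This is the Richter--Sundberg formula \cite{RS}, and here it has a short proof.
With $Y=Q-1+G_\ell/2$, we have $|1-Q|^2=e^{-\ell}-1+\ell-2\re Y$. The function $Y$
has a double zero at $z=1$. So $Y/|1-z|^2=-zY/(1-z)^2$ extends to a bounded
analytic function that vanishes at the origin, and its integral is zero.

The part of \eqref{eq:RS} outside $E$ is $O(1/\log N)$. On $E$ we have
$|Q|^2=se^{-\varphi}$, so
\[
\frac{\vu\ct\mR_0\vu}{s}
=\int_E\frac{fe^{-\varphi}\,\bigl(2-2\re[z^N\bar Q/Q]\bigr)}{|1-z|^2}\,dm+o(1).
\]
The oscillating term tends to zero by \eqref{eq:shift}. Adding the two parts of $J$
and subtracting $D_\infty(s)$ cancels $\Lambda$ and leaves
\[
\limsup\,[J(\vu)-D_\infty(s)]\le\epsilon_\varphi:=
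2\int_E\frac{\varphi-\log(f+s_0)-1+(f+s_0)e^{-\varphi}}{|1-z|^2}\,dm.
\]
We can make $\epsilon_\varphi$ arbitrarily small: truncate $\log(f+s_0)$ from
above, approximate the result boundedly and almost everywhere by smooth functions,
and use dominated convergence. With \eqref{eq:convex} and Step 1, this proves the
first assertion.

\emph{Step 3: localization.} Step 1 and \eqref{eq:convex} also give
$\limsup\|\vu-\vu_s\|^2\le\epsilon_\varphi$. Now
$\va-\vu_s=\mR_0(\mR_0+s\mI)^{-1}\va$ and
$\|\mP(\va-\vu)\|^2\le2\sum_{n\ge L}|H_n|^2$. It thus suffices to show that this
sum tends to zero for each fixed $\varphi$.

Fix a closed arc $I$ centered at $z=1$ and disjoint from $E$. Off $I$ we have
$|H|\le C$. Let $I_\eta$ consist of two arcs of small length $\eta$ centered at the
endpoints of $E$, and let $I'$ consist of the three remaining arcs. We estimate the
Fourier tails of the three pieces of $H$.
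\begin{itemize}
\item On $I_\eta$, we have $\|1_{I_\eta}H\|_{L^2}^2\le C\eta$, with $C$ independent
of $\eta$.
\item For large $N$, $\chi$ is constant on a fixed neighborhood of each arc of
$I'$. Hence $|H'|\le C_\eta\log N$ on $I'$. By integration by parts and Bessel's
inequality, the Fourier coefficients of $1_{I'}H$ with $n\ge L$ have total energy
$O(L^{-1}+L^{-2}\log^2N)$.
\item On the region $\{e^rz:z\in I,\ 0\le r\le1\}$, the function $H$ is analytic
and $|Q|\le e^{Cr\log N}$. In $\int_IH(z)z^{-n-1}dz$, move the contour to the other
three sides of the region, where $|1-z|$ is bounded below. For $n\ge L$ and large
$N$, the integral is $O(\int_0^1e^{-nr/2}dr+e^{-n/2})=O(1/n)$. The total energy of
these coefficients is $O(1/L)$.
\end{itemize}
Therefore $\limsup\sum_{n\ge L}|H_n|^2\le C\eta$, and $\eta$ is arbitrary.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
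\begin{IEEEproof}
The argument is a Tauberian one in the style of Karamata. Let $p(v)=v/(1+v)^2$.
Define a positive measure $\nu_N$ on the compact interval $[0,\infty]$ by
$\int k\,d\nu_N=\va\ct(pk)(\mV)\va$. For $r>1$ put $k_r(v)=(1+v)/(r+v)$. Then
\begin{equation}\label{eq:kr}
pk_r=\frac1{r-1}\Bigl(\frac v{v+1}-\frac v{v+r}\Bigr),\qquad
\int k_r\,d\nu_N=\frac{D(s)-D(rs)}{r-1}.
\end{equation}
Since $k_2\ge1/2$ and $D_\infty(s)-D_\infty(2s)\le2\gamma\log2$, Lemma~\ref{lem:res}
shows that the masses of the $\nu_N$ are bounded. The $k_r$ span a dense subspace
of $C[0,\infty]$. Indeed, $k_r=1/(1+(r-1)\xi)$ with $\xi=1/(1+v)\in[0,1]$, so a
measure that annihilates all $k_r$ has vanishing moments in $\xi$. By
admissibility, the functions $h_N/p$ are uniformly bounded and converge locally
uniformly on $(0,\infty)$.

For any bounded $k$,
\begin{equation}\label{eq:weighted}
\|(pk)(\mV)\va\|^2=\int p|k|^2d\nu_N\le C\sup p|k|^2.
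\end{equation}
This gives $\|h_N(\mV)\va\|=O(1)$. The weight $p$ vanishes at both endpoints. So,
given $\eta>0$, we can cut off $h/p$ near the endpoints and approximate the result
by a finite combination $k$ of the $k_r$, in such a way that
$\sup p|h_N/p-k|^2\le\eta$ for large $N$. By \eqref{eq:kr} and Lemma~\ref{lem:res},
$\|\mP(pk)(\mV)\va\|\to0$. With \eqref{eq:weighted}, this proves
$\|\mP h_N(\mV)\va\|\to0$.

If $s\to0$, then $D(s)-D(rs)\to2\gamma\log r$. Hence
\[
\int k_r\,d\nu_N\to\frac{2\gamma\log r}{r-1}
=\int_0^\infty k_r(v)\,\frac{2\gamma\,dv}{(1+v)^2}.
\]
By density, $\nu_N$ converges weakly on $[0,\infty]$ to $2\gamma\,dv/(1+v)^2$. The
limit has no mass at the endpoints, so we may pass to the limit in
$\int(h_N/p)\,d\nu_N$. This is \eqref{eq:loguniform}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
In Steps 1--3 we assume $\sigma\to0$. Define
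\[
F(t)=\frac{\pi\gamma\,t^3}{2(\sigma+\pi\gamma t/N)^2}.
\]
The ratio $F(t)/t$ is positive and nondecreasing, so $F(t_*)=\kappa$ has a unique
root. It satisfies $t_*\asymp\sigma^{2/3}+N^{-2}$.

\emph{Step 1: the candidates $\vx_t$.} Let $t\asymp t_*$ be any sequence. It is
moderate and tends to zero, and $\epsilon=\sigma/t$ is $O(\sqrt t)$. With
$\mV=\mR_0/t$ and $g(v)=v/(1+v^2)$,
\[
\vx_t=c\,g(\mV+\epsilon\mI)\va,\qquad c=\frac{N}{\va\ct g(\mV+\epsilon\mI)\va}.
\]
Write
\begin{equation}\label{eq:split}
g(v+\epsilon)=\frac{g(\epsilon)}{1+v}+h_N(v).
\end{equation}
The function $h_N$ vanishes at zero, is uniformly Lipschitz, and is $O(1/v)$. It is
therefore admissible with limit $g$. Likewise $h_N^2$ and $vg(v+\epsilon)^2$ are
admissible with limits $g^2$ and $vg^2$. The integrals of $g$, $g^2$ and $vg^2$
against $dv/v$ are $\pi/2$, $1/2$ and $\pi/4$. Also
$\va\ct(\mI+\mV)^{-1}\va=N-D(t)\sim N$. Lemma~\ref{lem:spec} now gives
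\begin{equation}\label{eq:c}
c\Bigl(\epsilon+\frac{\pi\gamma}N\Bigr)\to1,\qquad
\vx_t\ct\mR_0\vx_t\sim\frac{\pi\gamma}2c^2t\sim F(t).
\end{equation}

The vector $\vx_t-\va$ is the projection of $\vx_t$ onto $\va^\perp$. By
\eqref{eq:split}, it is also the projection of
\[
c\,\bigl[h_N(\mV)\va-g(\epsilon)\mV(\mI+\mV)^{-1}\va\bigr].
\]
The second term in the bracket has squared norm at most
$\epsilon^2D(t)=O(t\log(1/t))=o(1)$. The component of the first term along $\va$
has norm $O(N^{-1/2})$, by \eqref{eq:loguniform}. So $(\vx_t-\va)/c$ differs from
$h_N(\mV)\va$ by $o(1)$ in norm, and Lemma~\ref{lem:spec} yields
\begin{equation}\label{eq:delta}
\|\vx_t-\va\|^2\sim\gamma c^2,\qquad\|\mP(\vx_t-\va)\|=o(c).
\end{equation}

\emph{Step 2: the active constraint.} By \eqref{eq:c} and \eqref{eq:delta},
$\sigma\|\vx_t-\va\|^2=O(\epsilon c^2t)=o(F(t))$. Hence, using \eqref{eq:kappa},
\[
\vx_t\ct\mR\vx_t-\va\ct\mR\va
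=\vx_t\ct\mR_0\vx_t+\sigma\|\vx_t-\va\|^2-\va\ct\mR_0\va
=(1+o(1))F(t)-\kappa+o(1).
\]
Fix $\eta\in(0,1)$. For large $N$, this expression is negative at $(1-\eta)t_*$ and
positive at $(1+\eta)t_*$. In particular $\va$ is not an eigenvector of $\mR_0$,
since otherwise $\vx_t=\va$ for all $t$. Thus Theorem~\ref{thm:square} applies for
large $N$, whatever the loading. By continuity, its unique root lies between these
two values, so $t\sim t_*$.

\emph{Step 3: parts (i) and (ii).} Apply Step 1 at that root. Then
$y\sim\sqrt\gamma\,c$ and $\pi\gamma c^2t/2\to\kappa$, so $ty^2\to2\kappa/\pi$.
Substituting into $c(\sigma/t+\pi\gamma/N)\to1$ gives \eqref{eq:cubic}. The
localization follows from \eqref{eq:delta}.

For the gain, put $g_0(v)=1/(1+v^2)$ and $g_1(v)=v/(1+v^2)^2$. Split both functions
as in \eqref{eq:split}, and note that $\int_0^\infty g_1\,dv/v=\pi/4$. Then
\[
\vw\ct\va=\frac{\va\ct g_0(\mV+\epsilon\mI)\va}{c\,\va\ct g_1(\mV+\epsilon\mI)\va}
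\sim\frac1{c\,(\epsilon+\pi\gamma/(2N))}.
\]
By \eqref{eq:c}, the last denominator is $1-\pi\sqrt\gamma\,y/(2N)+o(1)$ and is at
least $1/2+o(1)$. This proves (ii).

\emph{Step 4: part (iii).} Now let $\sigma$ be arbitrary. Feasibility gives
$\sigma y^2\le\va\ct\mR_0\va$, so $y=O(1)$ if $\sigma$ is bounded away from zero.
For (iii) and (iv) we may pass to subsequences, and so assume that $\sigma$ has a
limit in $[0,\infty]$. Take $L=\lceil\log^2N\rceil$. Every vector $\mathbf r$
satisfies
\begin{equation}\label{eq:l1}
\|\mathbf r\|_1\le\sqrt{2L}\,\|\mathbf r\|+\sqrt N\,\|\mP\mathbf r\|.
\end{equation}
If $\sigma\to0$, part (ii) gives $\|\vd\|_1=o(\sqrt N\,y)$. Otherwise
$\|\vd\|_1=O(\sqrt N)$. Since $\|\vx\|^2=N+y^2$, in both cases
\[
|\vb_0\ct\vd|\le C\|\vd\|_1=o(\|\vb_0\|\|\vx\|).
\]
Part (iii) follows from $\rho(\va,\vx)=\|\va\|/\|\vx\|$.

\emph{Step 5: part (iv).} Put $\tau=(\sigma^2+t^2)^{1/2}$, and now let
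$\mV=\mR_0/\tau$ and $\epsilon=\sigma/\tau\in[0,1]$. By Theorem~\ref{thm:square},
$\vw$ is a positive multiple of
\[
\vu=(\mI+2\epsilon\mV+\mV^2)^{-1}\va.
\]
Pass to a subsequence on which $\epsilon$ converges and $\tau$ has a limit in
$[0,\infty]$. Suppose first that $\tau\to\infty$. Since
$0\le1-(1+2\epsilon v+v^2)^{-1}\le\min(1,2v)$, we get
$\|\vu-\va\|^2\le2\va\ct\mR_0\va/\tau\to0$, which implies both norm bounds.

Otherwise $\tau$ is moderate: by Step 2 if $\sigma\to0$, and because
$\tau\ge\sigma$ if not. We have
\[
\vu-\va=h_N(\mV)\va-\mV(\mI+\mV)^{-1}\va,\qquad
h_N(v)=\frac1{1+2\epsilon v+v^2}-\frac1{1+v},
\]
and this $h_N$ is admissible. The last vector has squared norm at most
$D(\tau)=O(\log N)$. Lemmas~\ref{lem:res} and~\ref{lem:spec} thus give
$\|\vu-\va\|^2=O(\log N)$ and $\|\mP(\vu-\va)\|\to0$. Then \eqref{eq:l1} gives
$\|\vu-\va\|_1=o(\sqrt N)$.

Consequently $\vu\ct\vb_k=\va\ct\vb_k+o(\sqrt N)$ for every $k$, and
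$\|\vu\|=\sqrt N+o(\sqrt N)$. Replacing $\va$ by $\vu$ therefore changes the square
roots of the numerator and the denominator of the SINR by $o(\sqrt N)$. The
denominator at $\va$ is at least $N$, and the last assertion follows.
\end{IEEEproof}

\end{document}
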